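# The Rough Payoff Landscape of Linear Learning in a Two-State Changing Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent tracks a randomly switching binary state by exponential smoothing of noisy binary signals. We ask how her long-run payoff depends on her learning speed. In the symmetric model of Klumpp (2006), where simulations suggest a smooth hill, we find an explicit critical speed $\alpha_c<1/2$. Between $\alpha_c$ and $1/2$ the payoff has an infinite one-sided derivative on a dense set. In this range, it rises throughout an interval if and only if changing the speed never turns a correct decision into a mistake, and an optimal speed that varies continuously with the environment must be constant. For every signal precision, there are infinitely many switching rates with at least two optimal speeds below $1/2$. In two of Klumpp's simulated environments we exhibit intervals on which the payoff is nowhere monotone. Evolution by sufficiently small improvements cannot cross them.

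## 1 Introduction

A rule of thumb has to be tuned. Its appeal therefore depends on how well it does at the best parameter value, and on how easily that value can be found. If the payoff is smooth and single-peaked in the parameter, small trials lead to the optimum and small tuning errors cost almost nothing, as in Akerlof and Yellen (1985). Does the payoff of a simple learning rule have this shape?

Klumpp (2006) compares exponential smoothing with Bayes' rule when a hidden state switches at random. He proves that fast smoothing reproduces the Bayesian decisions if switches are frequent enough. For rarer switches he simulates a grid of learning speeds $\alpha$, and finds a unique best speed with a flat payoff around it. In related continuous-time models, Barendregt et al. (2019) compute accuracy as a function of the discounting rate, and Radillo et al. (2019) measure sensitivity by the curvature at the peak.

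We study the exact payoff function in Klumpp's model with two states. Let $\mu$ be the geometric rate at which the probability of a run of identical signals decays, and put $\alpha_c=1-\mu$. We show that the local Hölder exponent of the payoff equals $\min\{1,\ln\mu/\ln(1-\alpha)\}$ for almost every $\alpha<1/2$. Its regularity thus changes exactly at $\alpha_c$.

Our main result characterizes monotonicity between $\alpha_c$ and $1/2$. A change of speed typically corrects some decisions and spoils others, and one might expect the payoff to move steadily in favor of the more important group. In this range it never does. If both groups are present on an interval, the payoff is not monotone there, however improbable one of them is. We also show that an optimal speed in this range cannot move continuously, and deduce that it is not always unique.

The closest precedent we know for the mechanism is Lathouwers and Bechhoefer (2017). They observe numerically that the disagreement between Bayes' rule and the last signal has kinks as the noise varies, and they trace these to histories containing a long run. The parameter region where the last signal is optimal is also studied by Ordentlich and Weissman (2006).

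Another related literature concerns Bernoulli convolutions, the laws of $\sum\pm\lambda^n$ with independent signs. Kloeckner (2019), Alves and Bahsoun (2026) and Fu (2026) study their differentiability in $\lambda$. Fu constructs Hölder observables for which it fails at parameters of dimension less than one. Here the observable is dictated by the decision problem, the signs are dependent, and roughness occurs throughout an interval. Jordan, Shmerkin and Solomyak (2011) showed that biased convolutions can have small local dimensions even where they are typically absolutely continuous. Our additional task is to show that such concentrations of probability cannot cancel in the payoff. We use Shmerkin's (2019) theorem on $L^q$ dimensions, the exponential separation condition of Hochman (2014), and an arithmetic observation in the spirit of Garsia (1962).

Section 2 describes the model. Section 3 gives the results on roughness and monotonicity, and Section 4 those on the optimal speed. Section 5 contains examples, Section 6 treats evolution, and Section 7 discusses limitations. The proofs are in Appendices A and B.

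## 2 Learning with Two States

The state is $+1$ or $-1$. It is initially uniform and switches with probability $\varepsilon\in(0,1/2)$ in each period. Given the states, the signals are independent, and each equals the current state with probability $p\in(1/2,1)$. Put $q=1-p$. The agent earns one whenever she predicts the next signal correctly. We call $(p,\varepsilon)$ the *environment*.

A *history* is a sequence $m=(m_0,m_1,\dots)$ of signs, **with the most recent signal first**. Histories carry the product topology and the stationary law of the signals. A *word* $u$ is a finite sequence of signs, and the cylinder $[u]$ is the set of histories beginning with $u$.

### 2.1 Bayesian learning

After signal $s$, the posterior odds of state $+1$ change from $r$ to
$$B_s(r)=\Big(\frac pq\Big)^{s}\,\frac{(1-\varepsilon)r+\varepsilon}{\varepsilon r+1-\varepsilon}.\tag{1}$$
In log odds this map is $y\mapsto s\ln(p/q)+\varphi(y)$, where $\varphi$ is odd, bounded and analytic, with $0<\varphi'\le1-2\varepsilon$. Hence $r(m)=\lim_n B_{m_0}\circ\dots\circ B_{m_n}(1)$ exists.

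The Bayesian follows the sign of the expected state $x(m)=(r(m)-1)/(r(m)+1)$. This function is odd in $m$, strictly increasing in each signal, and jointly continuous in $(m,p,\varepsilon)$.

### 2.2 Linear learning

The rule $\mathcal L_\alpha$ gives weight $\alpha$ to the new signal and weight $\lambda=1-\alpha$ to the old belief. It follows the sign of
$$S_\lambda(m)=\sum_{n\ge0}\lambda^nm_n .$$
For $\alpha\ge1/2$ this amounts to following the last signal. We write $S'_\lambda$ for the derivative in $\lambda$. The rule is *right* at $m$ if $x(m)S_\lambda(m)>0$, and *wrong* if $x(m)S_\lambda(m)<0$. The history *ties at* $\lambda$ if $S_\lambda(m)=0$.

### 2.3 Performance measures

Following Klumpp, let $C(\alpha)$ be the long-run payoff of $\mathcal L_\alpha$ divided by the Bayesian payoff. Let $D(\alpha)$ be the long-run frequency with which the two rules disagree.

**Lemma 1.** *The events $x=0$ and $S_\lambda=0$ have probability zero. With $b=(p-q)(1-2\varepsilon)$,*
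$$C(\alpha)=\frac{1+b\,\mathbb E[x\operatorname{sgn}S_\lambda]}{1+b\,\mathbb E|x|},\qquad D(\alpha)=\frac{1-\mathbb E[\operatorname{sgn}x\operatorname{sgn}S_\lambda]}2 .$$
*Both functions are jointly continuous in $(\alpha,p,\varepsilon)$.*

In a given environment, Klumpp's third measure $C^*$ is an increasing affine function of $C$. All our results on $C$ apply to it.

## 3 The Shape of the Performance Measures

### 3.1 A critical learning speed

The probability of $n$ identical signals in a row is of order $\mu^n$, where
$$\mu=\frac{1-\varepsilon+\sqrt{(1-\varepsilon)^2-4(1-2\varepsilon)pq}}{2}\in\Big(\frac12,\,p\Big).$$
Put $\alpha_c=1-\mu$. We call $(\alpha_c,1/2)$ the *rough range*. It is nonempty in every environment.

To see why $\mu$ matters, consider the history $++---\cdots$, which ties at $\lambda=1/\sqrt2$. The histories sharing its first $n$ signals have probability of order $\mu^n$. A change in $\lambda$ of order $\lambda^n$ reverses the decision at all of them. If $\lambda<\mu$, their effect on the payoff is much larger than the change that caused it.

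Other histories also switch at nearby speeds and might offset this effect. The first step in excluding this possibility is arithmetic.

**Lemma 2.** *If an eventually constant history $w$ ties at $\lambda\in(1/2,1)$, then $S'_\lambda(w)\neq0$, and $-w$ is the only other eventually constant history that ties at $\lambda$. Such values of $\lambda$ are dense in $(1/2,1)$.*

The second step controls all the remaining histories. It is carried out in Appendix A and gives the following result. The *local Hölder exponent* of a function at a point is the supremum of those $\beta\in[0,1]$ for which it is $\beta$-Hölder on some neighborhood of the point.

**Proposition 3.** *In every environment, for Lebesgue-almost every $\alpha\in(0,1/2)$, both $C$ and $D$ have local Hölder exponent*
$$\min\Big\{1,\ \frac{\ln\mu}{\ln(1-\alpha)}\Big\}.$$
*Both have an infinite one-sided derivative at each point of a dense subset of the rough range.*

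### 3.2 When is slower learning better?

**Proposition 4.** *Fix an environment and an open interval $J$ in its rough range. The following are equivalent.*

*(a) $C$ is nonincreasing on $J$.*

*(b) $D$ is nondecreasing on $J$.*

*(c) For all $\alpha'<\alpha$ in $J$, there is no history at which $\mathcal L_\alpha$ is right and $\mathcal L_{\alpha'}$ is wrong.*

*(d) $x(m)S'_\lambda(m)\ge0$ whenever $m$ ties at $\lambda$ and $1-\lambda\in J$.*

*The same equivalences hold with the directions of monotonicity and the inequalities reversed.*

Conditions (c) and (d) do not weigh histories by their probabilities. One adverse history is enough to destroy monotonicity. Moreover, $C$ and $D$ have exactly the same intervals of monotonicity in the rough range, although they assign different costs to mistakes.

## 4 The Optimal Learning Speed

If the peak were smooth and nondegenerate, a gradual change in the environment would move it gradually. In the rough range such movement is impossible.

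**Proposition 5.** *Let $(\alpha_t,p_t,\varepsilon_t)$, $t\in[0,1]$, be a continuous path. Suppose that for every $t$, the speed $\alpha_t$ lies in the rough range of $(p_t,\varepsilon_t)$ and is a local maximizer of $C$ in that environment. Then $\alpha_t$ is constant. The same holds for local minimizers of $D$.*

Klumpp's Proposition 2 shows that following the last signal is optimal when $\varepsilon\ge\varepsilon^*=pq$. Just below this threshold, the optimum must enter the rough range.

**Corollary 6.** *Fix $p$. For $\varepsilon<\varepsilon^*$ sufficiently close to $\varepsilon^*$, global maximizers of $C$ exist and all lie in the rough range. They tend to $1/2$ as $\varepsilon\uparrow\varepsilon^*$. There is a sequence $\varepsilon_n\uparrow\varepsilon^*$, with $\varepsilon_n<\varepsilon^*$, along which $C$ has at least two global maximizers. The same statements hold for minimizers of $D$.*

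Klumpp suggests that the last-signal rule typically remains the best linear rule slightly below $\varepsilon^*$. With two states it does not, although the improvement may be too small for a simulation to detect.

## 5 Examples

A function is *nowhere monotone* on an interval if it is monotone on no nondegenerate subinterval. A continuous function with this property has a dense set of local maxima there.

**Proposition 7.**

*(a) If $p=0.85$ and $\varepsilon=0.05$, then $C$ and $D$ are nowhere monotone on $[0.28,0.32]$.*

*(b) If $p=0.75$ and $\varepsilon=0.05$, then $C$ and $D$ are nowhere monotone on $[0.34,0.35]$.*

*(c) Fix $p$ and an open interval $J\subset(1-p,1/2)$. For all sufficiently small $\varepsilon$, neither $C$ nor $D$ is monotone on $J$.*

The interval in (a) surrounds the best simulated speed for that environment, which is $0.31$ in Klumpp's Table 1. The environment in (b) is the one he uses to study evolution. Part (c) shows that a longer memory can hurt even when the state almost never changes.

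## 6 Evolution of Learning Speeds

Klumpp's evolutionary model starts with a whole grid of speeds in the population. Suppose instead that new speeds arise by small mutations. Call a sequence $(\alpha_i)$ a *$\delta$-improvement path* if $|\alpha_{i+1}-\alpha_i|\le\delta$ and $C(\alpha_{i+1})\ge C(\alpha_i)$ for all $i$.

**Corollary 8.** *Suppose $C$ is nowhere monotone on an interval $J$. For every $\eta>0$ there is $\delta>0$ such that no $\delta$-improvement path crosses a subinterval of $J$ of length $\eta$, in either direction.*

Take $p=0.75$ and $\varepsilon=0.05$, where Klumpp's simulations select speeds near $0.22$. If mutations are small enough, a population that begins by following the last signal never gets below $0.34$ along an improvement path.

## 7 Discussion

These results concern fine structure. We give no numerical lower bound on the size of the oscillations, and they are compatible with the good performance and apparent flatness seen on a grid. They do show that, in the rough range, flatness on a grid does not justify arguments based on smoothness or local search.

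We leave two questions open. For $\alpha<\alpha_c$, Proposition 3 does not determine where the payoff is monotone. With more than two states, ties involve coefficients in $\{0,\pm1\}$, and the proof of Lemma 2 no longer applies.

## Appendix A: Proofs

We work with $\lambda$ and treat $C$ and $D$ together through
$$F(\lambda)=\mathbb E[f\operatorname{sgn}S_\lambda],\qquad f=x\ \text{ or }\ f=\operatorname{sgn}x .$$
Put $Y=1/(1-\lambda)$. For a word $u$ of length $n$, let $S_\lambda(u)$ be the corresponding finite sum and set
$$I_u=S_\lambda(u)+\lambda^n[-Y,Y].$$
If $\lambda>1/2$, the intervals $I_+$ and $I_-$ overlap and cover $[-Y,Y]$. Consequently $S_\lambda$ maps $[u]$ onto $I_u$. A *reversal* is a pair of adjacent unequal signals, and $c(u)$ is the number of reversals in $u$.

### Proof of Lemma 1

Generate each signal by tossing a fair coin with probability $2q$ and copying the state otherwise. Condition on everything except the outcomes of the $n$ most recent tosses. Both $x$ and $S_\lambda$ are strictly increasing in these outcomes, so their zero sets are antichains. By Sperner's theorem each has probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}$, which tends to zero.

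Both rules forget their initial beliefs uniformly. Since indifference has probability zero, the ergodic theorem identifies the long-run averages with stationary expectations. The next signal has conditional mean $bx(m)$, which gives the formulas.

Finally, the law of $m$ is weakly continuous in the environment. The integrands are bounded, and are jointly continuous wherever $xS_\lambda\ne0$. This proves continuity. ∎

### Proof of Lemma 2

Constant histories never tie. If the last reversal of $w$ is between positions $N-1$ and $N$, then
$$(1-\lambda)S_\lambda(w)=w_0+\sum_{n=1}^N(w_n-w_{n-1})\lambda^n .$$
The constant coefficient is $\pm1$, the leading coefficient is $\pm2$, and the others are even. Eisenstein's criterion at $2$, applied to the reversed polynomial, shows that this polynomial is irreducible over $\mathbb Q$. Its roots are therefore simple. Two such polynomials with a common root are proportional, so the two histories agree up to sign.

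For density, take an open interval $J\subset(1/2,1)$, a point $\lambda\in J$, and a history $m$ that ties at $\lambda$. By analyticity there is $\lambda'\in J$ with $S_{\lambda'}(m)\neq0$. Replacing $m$ by $-m$ if necessary, assume this value is positive. For large $n$, the history $w=m_0\dots m_{n-1}(-)^\infty$ satisfies $S_\lambda(w)\le0<S_{\lambda'}(w)$. It therefore ties in $J$. ∎

### Root maps

Suppose $S_\lambda(m)=0\ne S'_\lambda(m)$ with $\lambda>1/2$. There are a cylinder $[u]\ni m$ and an open interval $J\ni\lambda$, both as small as we like, such that $S'$ has a constant nonzero sign on $[u]\times J$ and each $m'\in[u]$ ties at exactly one point $\rho(m')\in J$.

The *root map* $\rho$ is continuous. It sends each subcylinder $[v]$ onto the nondegenerate interval with endpoints $\rho(v(+)^\infty)$ and $\rho(v(-)^\infty)$. Hence the preimage under $\rho$ of a nowhere dense set is nowhere dense.

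### A bound on competing histories

Let $T$ be the transition matrix of the state, and define
$$A_+=T^{1/2}\operatorname{diag}(p,q)\,T^{1/2},\qquad A_-=T^{1/2}\operatorname{diag}(q,p)\,T^{1/2}.$$
These matrices are symmetric and positive definite, with nonnegative entries. Each has trace $1-\varepsilon$ and determinant $(1-2\varepsilon)pq$, and hence operator norm $\mu$.

For a word $u$, let $A_u$ be the corresponding product. Its entries sum to $2\Pr[u]$, and $\Pr[u]=e^{\top}A_ue$ for the unit vector $e=(1,1)/\sqrt2$. Thus
$$\Pr[u]\le\|A_u\|\le2\Pr[u].\tag{2}$$
Every signal has conditional probability at least $q$ given the older ones. So for either sign $\tau$,
$$\Pr[u\tau^n]\ge q^{|u|}\mu^n/2.\tag{3}$$

Define $\theta>0$ by $\|A_+A_-\|=\theta^2\mu^2$. If $\theta$ were $1$, the two matrices would share a top eigenvector. Then $T=A_++A_-$ would have the eigenvalue $2\mu>1$. Hence $\theta<1$.

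For $\kappa\ge1$, give the word $u$ the weight
$$W_\kappa(u)=\kappa^{c(u)}\mu^{-|u|}\|A_u\|.$$
Taking every second reversal gives at least $c(u)/2$ disjoint pairs $+-$ or $-+$. Therefore
$$W_\kappa(u)\le(\kappa\theta)^{c(u)},\qquad W_\kappa(uv)\le\kappa\, W_\kappa(u)W_\kappa(v).\tag{4}$$
For a finite set $\mathcal U$ of words, put
$$\Phi_\kappa(\mathcal U)=\sup_z\sum_{u\in\mathcal U:\ z\in I_u}W_\kappa(u).$$
We write $\Phi_\kappa(n)$ when $\mathcal U$ consists of all words of length $n$. By (4), $\Phi_\kappa(n+n')\le\kappa\Phi_\kappa(n)\Phi_\kappa(n')$. Each $\Phi_\kappa(\mathcal U)$ is upper semicontinuous in $(\lambda,p,\varepsilon)$, because finitely many closed intervals with empty intersection retain this property under small perturbations.

For a positive integer $R$, any $I_u$ with $|u|=n$ that meets $[-R\lambda^n,R\lambda^n]$ contains one of the points $j\lambda^n$, where $j$ is an integer with $|j|\le R$. Hence (2) gives
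$$\Pr\big[\,|S_\lambda|\le R\lambda^n,\ c(m_0\dots m_{n-1})\ge k\,\big]\le(2R+1)\,\kappa^{-k}\mu^n\Phi_\kappa(n).\tag{5}$$

We use the following consequence of Shmerkin (2019, Theorem 6.2 and Lemma 1.7).

> Let $0<\gamma<1$, and let $X_0,X_1,\dots$ be i.i.d. with finite support and largest atom of mass $\pi<1$. Suppose there is $\zeta>0$ such that, for infinitely many $k$, distinct choices of $X_0,\dots,X_{k-1}$ give values of $\sum_{i<k}\gamma^iX_i$ at least $\zeta^k$ apart. Then, for every $\beta<\min\{1,\ln\pi/\ln\gamma\}$, the law of $\sum_{i\ge0}\gamma^iX_i$ gives mass $O(\ell^\beta)$, uniformly, to intervals of length $\ell\le1$.

**Lemma 9.** *There is a set $G\subset(1/2,1)$ of full measure, independent of the environment, with the following properties.*

*(a) If $\lambda\in G$ and $1\le\kappa\le1/\theta$, then $\limsup_n\Phi_\kappa(n)^{1/n}\le\max\{1,\kappa\lambda/\mu\}$.*

*(b) There is an open set $\mathcal O$ of triples $(\lambda,p,\varepsilon)$ with $1/2<\lambda<\mu$, containing every such triple with $\lambda\in G$, at each point of which $\sup_n\Phi_\kappa(n)<\infty$ for some $\kappa>1$.*

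*Proof.* Step 1 constructs $G$, and Step 2 proves (a). Steps 3 and 4 improve the subexponential bound to a constant bound that survives perturbation.

**Step 1.** Let $G$ consist of the $\lambda$ for which there are $\zeta,\delta>0$ such that both of the following hold for all large $n$.

(G1) Distinct words of length $n$ have values of $S_\lambda$ at least $\zeta^n$ apart.

(G2) If $u,v$ have length $n$, different first letters, and at most $\delta n$ reversals each, then $I_u\cap I_v=\emptyset$.

Fix $\bar\lambda<1$. Consider the power series $g$ with coefficients in $\{0,\pm1\}$ and constant term $\pm1$. They form a compact family, and none vanishes identically. Hence there are $M\ge1$ and $c_0>0$ such that $\max_{j\le M}|g^{(j)}|\ge c_0$ on $[0,\bar\lambda]$ for all of them. Their derivatives through order $M+1$ are uniformly bounded there.

We can therefore split $[0,\bar\lambda]$ into boundedly many intervals, on each of which one derivative of order at most $M$ has modulus at least $c_0/2$. The standard sublevel estimate says that if $|g^{(j)}|\ge c$ on an interval, with $j\ge1$, then $\{|g|\le\eta\}$ has measure $O_j((\eta/c)^{1/j})$ there. It follows that, uniformly in $g$,
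$$\operatorname{Leb}\{\lambda\in[0,\bar\lambda]:|g(\lambda)|\le\eta\}=O(\eta^{1/M})\qquad(\eta\to0).\tag{6}$$

The difference between the values of two distinct words of length $n$ is $2\lambda^jg(\lambda)$, with $j<n$ and at most $3^n$ possible polynomials $g$. Taking $\eta=4^{-Mn}$ in (6) and applying the Borel–Cantelli lemma gives (G1) almost everywhere.

The number of pairs in (G2) is $O(e^{h(\delta)n})$, where $h(\delta)\to0$ as $\delta\to0$. By (6), the intervals of a given pair meet on a set of $\lambda\le\bar\lambda$ of measure $O(\bar\lambda^{n/M})$. For small $\delta$ the resulting bounds are summable, giving (G2) almost everywhere. Letting $\bar\lambda\uparrow1$ shows that $G$ has full measure.

**Step 2.** Fix $L\ge1$, and put $\gamma=\lambda^L$ and $Z=\sum_{|u|=L}W_\kappa(u)$. By (2), $Z\gamma\le2(\kappa\lambda/\mu)^L$.

Let $X_i$ equal $S_\lambda(u)$ with probability $W_\kappa(u)/Z$. By (G1), these values are distinct and satisfy the separation hypothesis of Shmerkin's theorem. The largest atom has mass $1/Z$, since constant words have weight one and (4) bounds all weights by one.

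If $z\in I_{u_1\dots u_k}$, with each $|u_i|=L$, then this interval lies within $2Y\gamma^k$ of $z$. Shmerkin's theorem and (4) therefore give, as $k\to\infty$,
$$\Phi_\kappa(kL)\le\kappa^kZ^k\cdot O\big((2\max\{\gamma,1/Z\})^k\big)=O\big((4\kappa)^k\max\{1,\kappa\lambda/\mu\}^{kL}\big).$$
Submultiplicativity handles lengths that are not multiples of $L$. Take roots and then let $L\to\infty$ to obtain (a).

**Step 3.** Let $\lambda\in G$ with $\lambda<\mu$, and take $\delta$ from (G2). Choose $1<\kappa<\kappa_1$ with $\kappa_1\theta<1$ and $\kappa_1\lambda<\mu$.

Call a word of length $N$ *sparse* if it has at most $\delta N$ reversals, and *dense* otherwise. Let $\mathcal D_N$ be the set of dense words. By (a),
$$\Phi_\kappa(\mathcal D_N)\le(\kappa/\kappa_1)^{\delta N}\Phi_{\kappa_1}(N)$$
tends to zero exponentially. Fix $N$ so large that (G2) holds at length $N$ and
$$Y\lambda^{N-1}<1,\qquad\frac{2N\kappa^2}{1-\kappa\theta}\,\Phi_\kappa(\mathcal D_N)<\frac12.\tag{7}$$
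These conditions, together with $\kappa\theta<1$ and $1/2<\lambda<\mu$, persist on a neighborhood of $(\lambda,p,\varepsilon)$. Let $\mathcal O$ be the union of all neighborhoods obtained in this way. It remains to show that the conditions imply $\Phi_\kappa(n)\le2^{N+1}$ for all $n$.

**Step 4.** Fix $z=z_0\in[-Y,Y]$. Whenever $z_i$ belongs to the interval of a sparse word, let $t_i$ be the first letter of that word and set $z_{i+1}=(z_i-t_i)/\lambda$. Otherwise stop. By (G2), the letters $t_i$ are determined by $z$.

Call $i$ an *exit* if $z_i$ belongs to the interval of a dense word. We claim that, for each $j$, at most $2N$ exits satisfy $c(t_0\dots t_{i-1})=j$.

The indices with this number of reversals are consecutive and correspond to one run, of sign $\tau$ say. Along them, $|z_i-\tau Y|$ is multiplied by $1/\lambda$ at each step. A dense word contains both signs, so at an exit this distance lies in $[2\lambda^N,2Y]$. By the first inequality in (7), at most $2N$ terms of the geometric progression lie in that range. This proves the claim.

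Now take a word $u$ of length $n$ with $z\in I_u$, and read its windows of length $N$ from left to right. As long as they are sparse, their first letters must be $t_0,t_1,\dots$. Thus at most $2^N$ such words have no dense window, and each has weight at most one.

Every other such word has the form $t_0\dots t_{i-1}vu'$, where $v$ is dense and $z_i\in I_v$, so that $i$ is an exit. Summing first over $u'$, then over $v$, and then over exits, we obtain from (4)
$$\Phi_\kappa(n)\le2^N+\Big(\sum_{j\ge0}2N(\kappa\theta)^j\Big)\kappa^2\,\Phi_\kappa(\mathcal D_N)\max_{n'<n}\Phi_\kappa(n').$$
By (7), the coefficient of the maximum is below $1/2$. Induction from $\Phi_\kappa(0)=1$ completes the proof. ∎

### One history determines the slope

**Lemma 10.** *Let $(\lambda,p,\varepsilon)\in\mathcal O$. Suppose $w$ is eventually equal to the sign $\tau$, ties at $\lambda$, and has $x(w)\neq0$. Put $d=\ln\mu/\ln\lambda<1$. There is $c_1>0$ such that*
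$$\tau\operatorname{sgn}x(w)\,\big[F(\lambda+h)-F(\lambda)\big]\ge c_1|h|^d\tag{8}$$
*for all small $h$ with $\tau S'_\lambda(w)h>0$. In particular:*

*(a) $F$ has an infinite one-sided derivative at $\lambda$, with the sign of $x(w)S'_\lambda(w)$.*

*(b) If $\tau x(w)>0$, then $\lambda$ is not a local maximizer of $F$.*

*Proof.* Choose a prefix $u$ with $w=u\tau^\infty$. By Lemma 2 and continuity, we may take it so long that $f$ and $S'_{\lambda'}$ have constant signs and modulus at least some $c_2>0$ on $[u]$, for all $\lambda'$ near $\lambda$. Define $n$ by $\lambda^{n+1}<|h|\le\lambda^n$. Then $\mu^n$ is comparable to $|h|^d$.

**Step 1: histories near $\pm w$.** Every $m\ne w$ in $[u]$ has $\tau S_\lambda(m)<0$. All decisions that change in $[u]$ therefore change from $-\tau$ to $\tau$, and their contributions have the sign of $\tau x(w)$.

Fix $j$ with $2Y\lambda^j<c_2\lambda$. If $m$ agrees with $w$ in its first $n+j$ places, then for small $h$ of the stated sign,
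$$\tau S_{\lambda+h}(m)\ge-2Y\lambda^{n+j}+c_2|h|>0.$$
By (3), these histories have probability at least a constant times $\mu^n$. So $[u]$ contributes at least a constant times $\mu^n$ to the left side of (8). By symmetry, $[-u]$ contributes the same amount.

**Step 2: all other histories.** Since $S'$ is uniformly bounded near $\lambda$, a decision can change only if $|S_\lambda(m)|\le R\lambda^n$, for a fixed integer $R$.

Fix $k$. The histories outside $[u]\cup[-u]$ with fewer than $k$ reversals form a compact set. They are eventually constant, so by Lemma 2 none ties at $\lambda$. Hence $|S_\lambda|$ is bounded away from zero on this set.

Replacing all signals after the first $n$ by copies of $m_{n-1}$ changes $S_\lambda(m)$ by at most $2Y\lambda^n$. Thus, for large $n$, a history outside $[u]\cup[-u]$ whose decision changes has at least $k$ reversals in its first $n$ places. By (5) and Lemma 9(b), the total contribution of such histories is $O(\kappa^{-k}\mu^n)$, with a constant independent of $k$. Since $k$ is arbitrary, it is $o(\mu^n)$. This proves (8), and (a) and (b) follow. ∎

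### Proof of Proposition 3

**Step 1.** Fix $\lambda_0\in G$ and $\gamma$ with $\max\{\mu,\lambda_0\}<\gamma<1$. By Lemma 9(a), we have $\mu^N\Phi_1(N)<\gamma^N$ at $\lambda_0$ for some $N$. This inequality persists nearby. Submultiplicativity then gives $\mu^n\Phi_1(n)=O(\gamma^n)$ uniformly near $\lambda_0$.

For $\lambda^{n+1}<|h|\le\lambda^n$, inequality (5) with $k=0$ now yields
$$|F(\lambda+h)-F(\lambda)|\le2\Pr[|S_\lambda|\le R\lambda^n]=O\big(|h|^{\ln\gamma/\ln\lambda}\big).$$
Shrinking the neighborhood and letting $\gamma\downarrow\max\{\mu,\lambda_0\}$ shows that the exponent is at least the stated value.

**Step 2.** Take any open interval in $(1/2,\mu)$. By Lemma 2, it contains the range of a root map $\rho$.

The set of $\lambda$ with $(\lambda,p,\varepsilon)\in\mathcal O$ is open and dense in $(1/2,\mu)$, so its preimage under $\rho$ is open and dense. The set $\{x\ne0\}$ is also open and dense, by strict monotonicity of $x$. Their intersection contains an eventually constant history.

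Lemma 10 therefore applies at a dense set of points of $(1/2,\mu)$. This gives the infinite derivatives. Since $\ln\mu/\ln\lambda$ is continuous in $\lambda$, inequality (8) also gives the matching upper bound on the exponent when $\lambda_0<\mu$. For $\lambda_0\ge\mu$, Step 1 already gives the exponent one. ∎

### Proof of Proposition 4

Let $\Lambda=1-J$. Each of (a) and (b) says that the corresponding $F$ is nondecreasing on $\Lambda$.

Suppose (d) fails at a tie. On a sufficiently small cylinder around it there is a root map into $\Lambda$, with $xS'<0$ at every root. As in Step 2 above, some eventually constant history in this cylinder has a root to which Lemma 10 applies. There $F$ has one-sided derivative $-\infty$. Hence each of (a) and (b) implies (d).

Suppose (c) fails. Then $x(m)S_\lambda(m)>0>x(m)S_{\lambda'}(m)$ for some $m$ and some $\lambda<\lambda'$ in $\Lambda$. By continuity we may take $m$ eventually constant. Its roots are simple by Lemma 2, so at one of the roots in $(\lambda,\lambda')$ we have $xS'<0$. Hence (d) implies (c).

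Finally, (c) and Lemma 1 give $f\operatorname{sgn}S_\lambda\le f\operatorname{sgn}S_{\lambda'}$ almost surely whenever $\lambda<\lambda'$ in $\Lambda$. This implies (a) and (b). The reversed statements have the same proof. ∎

### Proof of Proposition 5

Suppose $\lambda_t=1-\alpha_t$ is not constant. Steps 1 and 2 show that, in some environment on the path, the Bayesian belief is then a continuous function of the linear belief. Step 3 derives a contradiction.

**Step 1.** Restricting and possibly reversing the path, assume $\lambda_0<\lambda_1$. For $\lambda\in(\lambda_0,\lambda_1)$, let $t(\lambda)$ be the first time at which $\lambda_t=\lambda$. This function is increasing, so it has only countably many discontinuities. Write $x_\lambda$ for the function $x$ in the environment at time $t(\lambda)$.

Choose a continuity point of $t(\cdot)$ in $G$. On an interval $J$ around it, $(\lambda,p_{t(\lambda)},\varepsilon_{t(\lambda)})\in\mathcal O$. Take a root map $\rho:[u]\to J$. By Lemma 10(b),
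$$\tau\,x_{\rho(w)}(w)\le0$$
for every $w\in[u]$ that is eventually equal to $\tau$. Any $m\in[u]$ is a limit of such histories for both values of $\tau$. It follows that $x_{\rho(m)}(m)=0$ whenever $\rho(m)$ is a continuity point of $t(\cdot)$.

Each level set of $\rho$ is nowhere dense. By Baire's theorem, we can choose $m^*\in[u]$ that contains every finite word and for which $\lambda=\rho(m^*)$ is a transcendental continuity point. Fix this $\lambda$ and its environment. Every history in $[u]$ that ties at $\lambda$ then has $r=1$.

**Step 2.** Let $\mathcal Z$ be the set of $z\in[-Y,Y]$ such that $\ln r$ is constant on $\{m:S_\lambda(m)=z\}$. Call this constant $H(z)$.

The maps $B_s$ are injective. Step 1 therefore shows that $S_\lambda(m^*_n,m^*_{n+1},\dots)\in\mathcal Z$ for every $n\ge|u|$. Since $m^*$ contains every word, $\mathcal Z$ is dense. Injectivity also shows that if $z\in[-Y,Y]$ and $s+\lambda z\in\mathcal Z$, then $z\in\mathcal Z$ and
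$$H(s+\lambda z)=s\ln(p/q)+\varphi(H(z)).\tag{9}$$

For every $n$, the relative interiors of the intervals $I_v$ with $|v|=n$ cover $[-Y,Y]$. Two sufficiently close points thus lie in a common $I_v$. On $[v]$, the oscillation of $\ln r$ is $O((1-2\varepsilon)^n)$. Hence $H$ is uniformly continuous on $\mathcal Z$.

It extends continuously to $[-Y,Y]$, where (9) holds for both signs. Iterating (9) gives $H(S_\lambda(m))=\ln r(m)$ for every history. In particular, $H$ is constant on no interval.

**Step 3.** Put $R=e^H$ and $k=(p/q)^2$. Subtracting the two instances of (9) gives
$$R(z+2)=kR(z),\qquad -Y\le z\le Y-2.\tag{10}$$

Since $\lambda$ is transcendental, the $2^n$ numbers $S_\lambda(v)$ with $|v|=n$ are distinct. They lie in $[-Y,Y]$, so some pair $v,v'$ satisfies
$$0<\xi:=\lambda^{-n}\big(S_\lambda(v)-S_\lambda(v')\big)\le\frac{2Y}{\lambda^n(2^n-1)}.$$
As $2\lambda>1$, these numbers $\xi$ become arbitrarily small.

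Let $B_v$ be the composition of the maps (1) along $v$, and put $g=B_{v'}^{-1}\circ B_v$. This is a Möbius map, and (9) gives
$$R(z+\xi)=g(R(z)),\qquad -Y\le z\le Y-\xi.\tag{11}$$
Computing $R(z+2+\xi)$ from (10) and (11) in both orders shows that $g(kr)=kg(r)$ for infinitely many $r$, and hence identically.

Thus $g$ permutes $0$ and $\infty$. It cannot interchange them, because $r\mapsto c/r$ does not commute with multiplication by $k>1$. So $g$ is multiplication by a constant, and $H(z+\xi)-H(z)$ does not depend on $z$.

It follows that $H$ is affine on arbitrarily fine grids, and so is affine by continuity. It is not constant, so (9) makes $\varphi$ affine on an interval. This is impossible for a bounded, nonconstant analytic function on $\mathbb R$. ∎

### Proof of Corollary 6

**Step 1.** The prior odds following the history $(-)^\infty$ are the attracting fixed point of an increasing map. They lie below $q/p$ exactly when that map sends $q/p$ below itself, that is, when
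$$\frac{(1-\varepsilon)q^2+\varepsilon p^2}{\varepsilon q^2+(1-\varepsilon)p^2}<\frac qp .$$
This reduces to $\varepsilon<pq$, with equality at $\varepsilon=pq$. Thus $x(+(-)^\infty)$ is negative below $\varepsilon^*$ and zero at $\varepsilon^*$.

Let $\varepsilon<\varepsilon^*$. Then $x<0$ on some cylinder $[+(-)^j]$. For $\lambda$ slightly above $1/2$, the histories with $m_0=+$ and $S_\lambda<0$ form a nonempty open subset of this cylinder. By symmetry, every departure from the last signal is then an improvement, so $F(\lambda)>F(1/2)$. Hence no $\lambda\le1/2$ is optimal.

**Step 2.** The loss relative to Bayes' rule is
$$\mathbb E|f|-F(\lambda)=2\,\mathbb E\big[|f|;\ xS_\lambda<0\big].$$
For each $j$, compactness shows that $\{m_0=+,\ x\le0\}\subset[+(-)^j]$ once $\varepsilon$ is close enough to $\varepsilon^*$. This cylinder has probability at most $p^j$. So the loss at $\lambda=1/2$ tends to zero as $\varepsilon\uparrow\varepsilon^*$.

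Now fix $\bar\lambda\in(1/2,1)$ and choose $k$ with $\bar\lambda+\dots+\bar\lambda^{k-1}>1$. For $\varepsilon$ near $\varepsilon^*$, the function $x$ has a positive lower bound on $[+(-)^k+]$. For any $\lambda\ge\bar\lambda$, the rule is wrong on this cylinder whenever the remaining signals have a nonpositive discounted sum. That event has probability at least $q^{k+2}/2$. The loss is therefore bounded away from zero, uniformly over $\lambda\ge\bar\lambda$ and $\varepsilon$ near $\varepsilon^*$.

For $\varepsilon$ slightly below $\varepsilon^*$, maximizers thus exist and lie in $(1/2,\bar\lambda)$. Since $\bar\lambda$ is arbitrary, they tend to $1/2$ and are eventually smaller than $\mu$.

**Step 3.** Suppose the maximizer were unique throughout some interval $(\varepsilon^*-\eta,\varepsilon^*)$. Taking $\eta$ small, Lemma 1 and the maximum theorem would make it continuous, and Proposition 5 would make it constant. But it exceeds $1/2$ and tends to $1/2$. Every such interval therefore contains a switching rate with at least two maximizers. ∎

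### Proof of Corollary 8

Choose finitely many open subintervals of $J$ such that every subinterval of length $\eta$ contains one of them. Each contains points $a<a'$ with $C(a)>C(a')$. For small $\delta$, every value of $C$ within $\delta$ of $a$ exceeds every value within $\delta$ of $a'$.

A path crossing from left to right visits the first neighborhood and later the second. It is therefore not an improvement path. For the other direction, use points $a<a'$ with $C(a)<C(a')$. Take the smallest of the finitely many values of $\delta$. ∎

## Appendix B: Verification of the Examples

We prove Proposition 7. In (a), $\mu=0.807\ldots$, and in (b), $\mu=0.713\ldots$. Both intervals therefore lie in the rough range. By Proposition 4, it suffices to find ties with both signs of $xS'$ at every $\lambda\in[0.68,0.72]$ for (a), and at every $\lambda\in[0.65,0.66]$ for (b).

### Locating the ties

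Let $u$ have length $n\ge7$, and put $P_u(\lambda)=(1-\lambda)S_\lambda(u(-)^\infty)$. On $[u]$,
$$(1-\lambda)S_\lambda(m)=P_u(\lambda)+2(1-\lambda)\sum_{j\ge n:\ m_j=+}\lambda^j .$$
The cylinder contains a tie exactly when $P_u\le0\le P_u+2\lambda^n$. For $\lambda\le0.72$, each $(1-\lambda)\lambda^j$ in the sum is increasing. At a tie, therefore,
$$P_u'\le(1-\lambda)S'_\lambda\le P_u'+2n\lambda^{n-1}.\tag{12}$$

**The word $u_1=+-+----$.** Here $P_u=1-2\lambda+2\lambda^2-2\lambda^3$. On $[0.65,0.72]$, convexity gives $4-6\lambda+14\lambda^5<2.39$, so
$$P_u'+14\lambda^6=-2+\lambda(4-6\lambda+14\lambda^5)<0.$$
Also $P_u(0.65)=-0.00425$ and $P_u(0.72)+2(0.72)^7>0.05$. There is thus a tie with $S'<0$ at every point of $[0.65,0.72]$.

**The word $u_2=++-----$.** Here $P_u=1-2\lambda^2$. On $[0.71,0.72]$ we have $-0.04<P_u<0$, $2\lambda^7>0.18$, and $-4\lambda+14\lambda^6<0$. There is a tie with $S'<0$ at every point of this interval.

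**The words $v_n$.** Let $v_n$ consist of $+---++-$ followed by $n-7$ plus signs. Then
$$P_{v_n}=Q_n:=Q-2\lambda^n,\qquad Q=1-2\lambda+2\lambda^4-2\lambda^6+2\lambda^7.$$
On $[0.65,0.71]$ we have $Q''>8$ and $(2\lambda^n)''<6$ for $n=14,15$. So $Q$ and $Q_n$ are convex there.

In each row below, the derivative entry shows that $Q$ and $Q_n$ are monotone on the interval, and it fixes the sign in (12). The next two entries then give $Q_n<0<Q$ throughout the interval. Values are rounded to four decimals.

| Interval | $n$ | Derivative | Minimum of $Q$ | Maximum of $Q_n$ | Sign of $S'$ |
|---|---|---|---|---|---|
| $[0.65,0.66]$ | 14 | $Q'(0.66)=-0.0457$ | $Q(0.66)=0.0033$ | $Q_n(0.65)=-0.0006$ | $-$ |
| $[0.68,0.69]$ | 15 | $Q_n'(0.68)=0.0193$ | $Q(0.68)=0.0044$ | $Q_n(0.69)=-0.0012$ | $+$ |
| $[0.69,0.71]$ | 14 | $Q_n'(0.69)=0.0371$ | $Q(0.69)=0.0064$ | $Q_n(0.71)=-0.0026$ | $+$ |

### The Bayesian decisions

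For $\varepsilon=0.05$, the odds before any signal lie in $[1/19,19]$. We bound $r$ on a cylinder by starting from these endpoints and processing its word from right to left. Each signal $s$ multiplies the odds by $(p/q)^s$, and between signals we apply $r\mapsto(19r+1)/(r+19)$.

For $p=0.85$, this gives $r<0.79$ on $[u_1]$, $r<0.85$ on $[+---]$, and $r>1.95$ on $[++]$. Thus $u_1$ supplies ties with $xS'>0$ throughout $[0.68,0.72]$. The words $v_{15}$, $v_{14}$ and $u_2$ together supply ties with $xS'<0$ throughout the same interval. This proves (a).

For $p=0.75$, we obtain $r<0.87$ on $[u_1]$ and $r>1.08$ on $[v_{14}]$. These two words supply the two signs throughout $[0.65,0.66]$. This proves (b).

### Rare switches

For (c), take a root map on a cylinder $[u]$ with range in $1-J$. The histories $u(+)^\infty$ and $u(-)^\infty$ tie there with the same sign of $S'$.

For fixed $n>|u|$, monotonicity gives $r(u(+)^\infty)\ge B_u(B_+^n(1))$. As $\varepsilon\to0$, the right side tends to $(p/q)^{n+\sum_iu_i}>1$. Hence $x(u(+)^\infty)>0$ for small $\varepsilon$, and likewise $x(u(-)^\infty)<0$.

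Since $\mu\to p$, both ties correspond to speeds in the rough range for small $\varepsilon$. They have opposite signs of $xS'$, so Proposition 4 applies. ∎
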